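# Sharp Truncation Bounds for Spatially Decaying Policies in Safe Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an agent's local occupancy measure can change when a spatially decaying policy is replaced by its $\kappa$-hop truncation. This step underlies scalable methods for safe multi-agent reinforcement learning with general utilities. If each local policy has sensitivity $\mathcal O(\phi^r)$ to the states beyond distance $r$, the known bound for $n$ agents is $\mathcal O(n\phi^\kappa)$. We ask whether the factor $n$ can be removed, and show that the answer is decided by the volume growth rate $b$ of the network. When $b\phi<1$, the error is exponentially small in $\kappa$, uniformly in $n$. When $b\phi>1$, the worst-case error is $\kappa^{-\alpha+o(1)}$ on every bounded-degree family of networks, where
$$\alpha=\frac{\log(1/\gamma)}{\log\big(\log b/\log(1/\phi)\big)}$$
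and $\gamma$ is the discount factor. The same law governs local Q-functions, for which exponential decay had been asserted. For networks of a given maximum degree, we determine the error up to constants jointly in $n$ and $\kappa$, and we find the rate at $b\phi=1$. Finally, we construct constrained problems with an exponentially decaying optimal policy in which every safe $\kappa$-hop policy loses $\Omega((\kappa\log\kappa)^{-\alpha})$. This cannot happen for unconstrained cumulative rewards.

## 1 Introduction

Scalable multi-agent reinforcement learning (MARL) restricts each agent to the states within a communication radius $\kappa$. In safety-critical problems, the effect of this restriction has to be controlled for each agent separately, because every agent has its own constraint. Ying, Zhang, Ding, Koppel and Lavaei [1] formulate such problems through utilities of the agents' local occupancy measures. To justify $\kappa$-hop policies, they take a policy whose dependence on remote states decays like $\phi^\kappa$ and freeze those states. They prove that each local occupancy measure then moves by $\mathcal O(n\phi^\kappa)$ [1, Proposition 3.4].

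This bound is vacuous when the network grows and $\kappa$ stays fixed, which is the regime that scalable methods are designed for. The factor $n$ looks removable. It comes from comparing joint policies, whereas the conclusion concerns a single agent, and both the dynamics and the policy are assumed to decay exponentially. Under these two assumptions, an exponential bound independent of $n$ has indeed been stated for local Q-functions [2, Proposition 6]. Other locality results assume that the policy has a fixed radius or that its matrix of pairwise influences is suitably bounded [3–7]. Appendix A reviews this literature.

We therefore ask: **how local is an exponentially decaying policy, once its effect is measured in closed loop?** Our contributions are as follows.

- We identify a threshold and an exponent for every bounded-degree family of networks, in terms of its growth rate $b$ alone. The truncation errors of occupancy measures and Q-functions are exponentially small if $b\phi<1$, and equal to $\kappa^{-\alpha+o(1)}$ if $b\phi>1$. The lower bounds hold with independent transitions and arbitrarily weak policy sensitivity. In particular, [2, Proposition 6] fails without a further assumption.
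- For networks with at most $n$ agents and maximum degree $b+1>1+1/\phi$, we show that the worst-case error is $\Theta(m\phi^\kappa/(\log m)^\alpha)$, where $m=\min\{n,\phi^{-\kappa}\}$. For $n\le\phi^{-\kappa}$, the factor $n$ in [1] can thus be improved to $n/(\log n)^\alpha$ and no further. At $b\phi=1$, the error is $\exp(-\Theta(\kappa/\log\kappa))$, with an explicit leading constant.
- We prove that no other choice of $\kappa$-hop policy improves the exponent $\alpha$ on this class, even with memory and locally shared randomness. The resulting optimality gap requires constraints or nonlinear utilities.

## 2 Problem formulation

We use the model of [1]. The $n$ agents form the vertex set $\mathcal N$ of a finite connected graph $\mathcal G$ with distance $d$, and $\mathcal N_i^r=\{j:d(i,j)\le r\}$.

**Spaces and transitions**  The state and action spaces are products of finite local spaces $\mathcal S_i$ and $\mathcal A_i$. The initial state has law $\rho$, and $\mathbb P(s'|s,a)=\prod_i\mathbb P_i(s_i'|s,a)$.

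**Policies**  Unless stated otherwise, a policy is stationary and factorized as $\pi(a|s)=\prod_i\pi^i(a_i|s)$. It is a *$\kappa$-hop policy* if each $\pi^i$ depends only on $s_{\mathcal N_i^\kappa}$.

**Local objectives and constraints**  For $\gamma\in(0,1)$, the local occupancy measure of agent $i$ is
$$\lambda_i^\pi(s_i,a_i)=\sum_{t\ge0}\gamma^t\,\mathbb P\big(s_i^t=s_i,\ a_i^t=a_i\mid\pi,\ s^0\sim\rho\big).$$
The safe MARL problem with general utilities is
$$\max_\pi\ \frac1n\sum_{i\in\mathcal N}f_i(\lambda_i^\pi)\quad\text{s.t.}\quad g_i(\lambda_i^\pi)\ge0,\ \ \forall i\in\mathcal N,\tag{1}$$
where $g_i$ may be vector-valued. For a local reward $\mathsf r:\mathcal S_i\times\mathcal A_i\to[0,1]$, the local Q-function is
$$Q_i^\pi(\mathsf r;s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\mathsf r(s_i^t,a_i^t)\ \Big|\ \pi,\ s^0=s,\ a^0=a\Big].$$
Up to an affine change of reward, this includes the shadow Q-functions of [1].

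**Network growth**  Let $\mathfrak G$ be a family of finite connected graphs with uniformly bounded degrees. Let $V(r)$ be the largest size of a ball of radius $r$ in these graphs. Since $V(r+r')\le V(r)V(r')$, the *growth rate*
$$b=\lim_{r\to\infty}V(r)^{1/r}=\inf_{r\ge1}V(r)^{1/r}$$
exists. Hence $V(r)\ge b^r$, and $V(r)=\mathcal O(B^r)$ for every $B>b$. Grids of a fixed dimension have $b=1$. The family $\mathfrak G_\Delta$ of all connected graphs with maximum degree at most $\Delta\ge3$ has $b=\Delta-1$ and $V(r)\le3b^r$.

## 3 Error amplification under spatial decay

### 3.1 Decay assumptions and induced $\kappa$-hop policies

Fix $\chi,\omega,c>0$ and $\phi\in(0,1)$. The following assumptions come from [1, 2].

**Assumption 3.1 (Transitions).** Let $M_{ij}$ be the maximum of $\|\mathbb P_i(\cdot|s,a)-\mathbb P_i(\cdot|s',a')\|_1$ over pairs $(s,a),(s',a')$ that differ only at agent $j$. Then $\max_i\sum_je^{\omega d(i,j)}M_{ij}\le\chi$.

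**Assumption 3.2 (Policy).** For every agent $i$ and integer $r\ge0$, if $s$ and $s'$ agree on $\mathcal N_i^r$, then $\|\pi^i(\cdot|s)-\pi^i(\cdot|s')\|_1\le c\phi^r$.

The condition $\chi<2/\gamma$ of [1] is not needed for our upper bounds, and our lower bounds hold for every $\chi>0$.

An *instance* consists of a graph in $\mathfrak G$, a model as in Section 2, and a policy $\pi$, subject to these two assumptions. An *induced $\kappa$-hop policy* $\hat\pi$ is obtained by fixing, in each $\pi^i$, the states outside $\mathcal N_i^\kappa$. The fixed values may depend on $i$.

**Definition 3.3 (Worst-case errors).** Let $\mathcal E_{\rm occ}(\kappa)$ be the supremum of $\|\lambda_i^{\hat\pi}-\lambda_i^\pi\|_1$ over instances, agents and induced $\kappa$-hop policies. Let $\mathcal E_{\rm occ}(n,\kappa)$ be the same supremum over instances with at most $n$ agents. Let $\mathcal E_Q(\kappa)$ be the supremum of $|Q_i^\pi(\mathsf r;s,a)-Q_i^\pi(\mathsf r;s',a')|$ over instances, agents, local rewards and pairs $(s,a),(s',a')$ that agree on $\mathcal N_i^\kappa$.

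In this notation, [1] proves $\mathcal E_{\rm occ}(n,\kappa)\le nc\phi^\kappa/(1-\gamma)^2$. Our implicit constants may depend on $\gamma,\phi,c,\chi,\omega$ and $\mathfrak G$. They never depend on $n$, $\kappa$ or the sizes of the local spaces.

### 3.2 Gain function and stability

Suppose that each local state is perturbed with probability $x$. A ball of radius $r$ then contains a perturbation with probability at most $\min\{1,V(r)x\}$, and the policy gives that radius a weight of order $\phi^r$. This motivates the *gain function*
$$h(x)=(1-\phi)\sum_{r\ge0}\phi^r\min\{1,V(r)x\},\qquad x\in[0,1].$$
It is nondecreasing and concave, and $x\le h(x)\le1$. For $B>1$, define
$$\beta(B)=\frac{\log(1/\phi)}{\log B},\qquad\text{and, if }B\phi>1,\qquad\alpha(B)=\frac{\log\gamma}{\log\beta(B)}.$$
We write $\beta=\beta(b)$ and $\alpha=\alpha(b)$.

**Lemma 3.4.** *Suppose that $V(r)\le vB^r$ for all $r$, where $B>1$. Let $K\ge1$ and $m>1$. If $z_t\in[0,1]$ satisfy $z_0\le1/m$ and $z_{t+1}\le Kh(z_t)$, then $\sum_t\gamma^tz_t\le C\Psi(m)$, where*
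$$\Psi(m)=\begin{cases}m^{-1/C},&B\phi<1,\\ \gamma^{\log m/\log(C\log(em))},&B\phi=1,\\ (\log m)^{-\alpha(B)},&B\phi>1,\end{cases}$$
*and $C\ge2$ depends only on $\gamma,\phi,v,B,K$.*

**Proposition 3.5 (Stability).** *Consider an instance with $n$ agents, and suppose that $V(r)\le vB^r$ with $B>1$. Let $\delta\in(0,1)$, and let $\pi'$ be any policy with $\|\pi'^i(\cdot|s)-\pi^i(\cdot|s)\|_1\le c\delta$ for all $i,s$. Then, for $m=1/\delta$ and also for every $m\ge\max\{n,2\}$,*
$$\max_i\|\lambda_i^{\pi'}-\lambda_i^\pi\|_1=\mathcal O\big(m\delta\,\Psi(m)\big).$$

An induced $\kappa$-hop policy satisfies the hypothesis with $\delta=\phi^\kappa$.

### 3.3 Alarm policies

The lower bounds use a simple rule: an agent raises an alarm with a probability that decreases exponentially in its distance to a trigger. Set
$$\eta=\min\{1,\chi/4\},\qquad c_0=\min\{1,c\}/2.$$
The *alarm model* has $\mathcal S_i=\{0,1,2\}$ and $\mathcal A_i=\{0,1\}$. The next state of agent $i$ is $1$ with probability $\eta a_i$ and is $0$ otherwise. Initially, all agents are in state $0$ or all are in state $2$, each with probability $1/2$.

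A function $D_i:\mathcal S\to\{0,1,\dots,\infty\}$ is a *trigger radius* if, for each $r$, the event $\{D_i\le r\}$ depends only on $s_{\mathcal N_i^r}$. The associated *alarm policy* is $\pi^i(1|s)=c_0\phi^{D_i(s)}$.

**Lemma 3.6.** *The alarm model satisfies Assumption 3.1, and every alarm policy satisfies Assumption 3.2.*

The results of this section are proved in Appendix C.

## 4 Truncation analysis

We first treat an arbitrary family of networks, then the dependence on $n$, and finally arbitrary local controllers. The proofs are in Appendices D–F.

**Theorem 4.1 (Arbitrary networks).** *Let $\mathfrak G$ have growth rate $b$.*

***(I)*** *If $b\phi<1$, then $\mathcal E_{\rm occ}(\kappa)$ and $\mathcal E_Q(\kappa)$ are at most $Ce^{-\kappa/C}$ for some constant $C$.*

***(II)*** *If $b\phi>1$, then, as $\kappa\to\infty$,*
$$\mathcal E_{\rm occ}(\kappa)=\kappa^{-\alpha+o(1)},\qquad\mathcal E_Q(\kappa)=\kappa^{-\alpha+o(1)}.$$
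*If also $V(r)=\mathcal O(b^r)$, both quantities are $\Theta(\kappa^{-\alpha})$.*

**Theorem 4.2 (Bounded-degree networks).** *Let $\mathfrak G=\mathfrak G_\Delta$ with $\Delta\ge3$, so that $b=\Delta-1$.*

***(I)*** *If $b\phi>1$, then for all sufficiently large $\kappa$ and all $n\ge2\kappa+4$,*
$$\mathcal E_{\rm occ}(n,\kappa)=\Theta\left(\frac{m\phi^\kappa}{(\log m)^\alpha}\right),\qquad m=\min\{n,\phi^{-\kappa}\}.$$

***(II)*** *If $b\phi=1$, then*
$$\mathcal E_{\rm occ}(\kappa)=\exp\left(-(1+o(1))\log\frac1\gamma\,\log\frac1\phi\cdot\frac{\kappa}{\log\kappa}\right).$$

In both theorems, the lower bound on $\mathcal E_{\rm occ}$ comes from an instance on which *every* induced policy has the stated error. The lower bound on $\mathcal E_Q$ uses a policy that is itself a $\kappa$-hop policy.

One could hope to do better by designing a new local policy. A *$\kappa$-local controller* gives each agent an independent random seed. The action $a_i^t$ may be any function of $t$, the seeds of the agents in $\mathcal N_i^\kappa$, their states up to time $t$, and their actions before time $t$. This includes all $\kappa$-hop policies.

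**Theorem 4.3 (Arbitrary local controllers).** *Let $\Delta\ge3$, $b=\Delta-1$ and $b\phi>1$. For every sufficiently large $\kappa$, there is an instance on a $\Delta$-regular graph, with a product initial distribution and local spaces of size $\mathcal O(1)$, whose policy $\pi$ has the following properties.*

***(I)*** *Every $\kappa$-local controller $\pi'$ satisfies*
$$\frac1n\sum_i\|\lambda_i^{\pi'}-\lambda_i^\pi\|_1=\Omega\big((\kappa\log\kappa)^{-\alpha}\big).$$

***(II)*** *The policy $\pi$ is optimal for a problem (1) with cumulative rewards in $[0,1]$ and $\mathcal O(1)$ linear constraints per agent. This problem has a safe $0$-hop policy, but every safe $\kappa$-local controller has optimality gap $\Omega((\kappa\log\kappa)^{-\alpha})$.*

Part (I) gives the same gap for apprenticeship learning with $f_i(\lambda_i)=-\|\lambda_i-\lambda_i^\pi\|_1$. Standard MARL has no such gap.

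**Proposition 4.4.** *Suppose that (1) has linear objectives and no constraints, and that some optimal policy satisfies Assumption 3.2. If $c\phi^\kappa<2/\max_i|\mathcal A_i|$, then some deterministic $\kappa$-hop policy is exactly optimal.*

### 4.1 Technical discussions

When $b\phi>1$, the gain function behaves like $x^\beta$ with $\beta<1$. Truncation introduces errors with density $\phi^\kappa$, and $t$ periods of feedback can raise this density to about $\phi^{\kappa\beta^t}$. It becomes constant after $\log\kappa/\log(1/\beta)$ periods, when the discount weight is still of order $\kappa^{-\alpha}$. The parameters $c$ and $\chi$ affect only the constant, so no weak-coupling condition on them restores exponential decay. The exponent can be small. For $\Delta=4$, $\phi=1/2$ and $\gamma=0.9$, it is $\alpha\approx0.23$.

These errors determine the safety margin needed before truncation. If the $g_i$ are $1$-Lipschitz in $\ell_1$ and $\pi$ satisfies every constraint with margin $\epsilon$, then $\hat\pi$ is safe whenever $\mathcal E_{\rm occ}(n,\kappa)\le\epsilon$. Conversely, in the instances for Theorem 4.2, $\pi$ never visits state $1$, and the lower bound is on the occupancy of that state under $\hat\pi$. It therefore forces a violation of a linear constraint. For $b\phi>1$, small $\epsilon$ and $n\ge1/\epsilon$, the radius beyond which truncation always preserves safety on $\mathfrak G_\Delta$ is
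$$\Theta\big(\min\{\log n,\ \epsilon^{-1/\alpha}\}\big).$$

Proposition 6 of [2] asserts exponential decay of local Q-functions under Assumptions 3.1 and 3.2, with constants independent of the graph. Theorem 4.1 (II) contradicts this. The strict positivity of the policies in [2] does not help: mixing our policy with a small multiple of the uniform policy preserves Assumption 3.2 and, by continuity, the lower bound. That proposition is invoked in the proofs of [1, Lemma 3.5] and [9, Lemma 2], so those arguments need an additional hypothesis. Theorem 4.1 (I) gives a sufficient one, with different constants: impose Assumption 3.2 with $\phi<1/b$. Results that take Q-function decay as an assumption are unaffected.

## 5 Conclusion

Exponential decay of a policy guarantees exponentially accurate truncation when it outpaces the growth of the network. When growth is faster, the worst-case accuracy is polynomial, with an exponent determined by the growth rate, the decay rate and the discount factor. Under safety constraints, this loss can persist for every local controller. It remains open whether the best local controller can always gain the factor $(\log\kappa)^\alpha$ that separates Theorems 4.1 and 4.3.

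## References

[1] D. Ying, Y. Zhang, Y. Ding, A. Koppel, and J. Lavaei. Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities. *NeurIPS*, 2023. Numbering follows arXiv:2305.17568.

[2] C. Alfano and P. Rebeschini. Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv:2109.11692, 2021.

[3] G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

[4] Y. Lin, G. Qu, L. Huang, and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.

[5] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

[6] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

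[7] D. Wang, P. Dai, W. Yu, and W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM Journal on Control and Optimization*, 2023.

[9] D. Ying, Y. Ding, A. Koppel, and J. Lavaei. Scalable multi-agent reinforcement learning with general utilities. arXiv:2302.07938, 2023.

[10] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 1970.

[11] P. L. Davies. The simple branching process: a note on convergence when the mean is infinite. *Journal of Applied Probability*, 1978.

[12] F. Chung and L. Lu. The average distances in random graphs with given expected degrees. *PNAS*, 2002.

[13] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

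[14] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.

[15] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[16] E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 2016.

[17] T. Hutchcroft, O. Rospuskova, and O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.

---

# Supplementary Materials

- **Limitations**
- **Appendix A**: Related work
- **Appendix B**: Notations
- **Appendix C**: Supplementary materials for Section 3
- **Appendix D**: Proof of Theorem 4.1
- **Appendix E**: Proof of Theorem 4.2
- **Appendix F**: Proof of Theorem 4.3 and Proposition 4.4

## Limitations

The lower bounds are worst-case statements, and their instances depend on $\kappa$. We do not claim that training typically produces such policies. The critical rate is determined only for occupancy measures on $\mathfrak G_\Delta$. Theorem 4.3 leaves a logarithmic gap and does not cover randomness shared across the whole network.

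## A Related work

**Locality in networked MARL**  Exponential decay of Q-functions is known for finite-range dynamics and policies of a fixed radius [3, 4, 7]. Lin et al. [4] also treat random long-range links on graphs of polynomial growth. For linear-quadratic control, Shin et al. [8] obtain exponentially accurate truncation under subexponential growth. Zhang et al. [5] obtain polynomial bounds from polynomially weighted row and column sums of influence matrices. Chakraborty et al. [6] replace row sums by a spectral condition.

These hypotheses do not cover our regime $b\phi>1$. For the nearest-alarm rule on the graphs of Appendix E, all row sums of the policy influence matrix diverge with the network size, and hence so does its spectral radius. Our upper bounds use a nonlinear recursion that remains informative in this case. The closest earlier bound on local occupancy measures is [1, Proposition 3.4].

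**Probabilistic tools**  The coordinatewise coupling, and the linear argument behind Theorem 4.1 (I), are standard and follow Dobrushin's method [10]. The recursion $x\mapsto x^\beta$ is familiar from branching processes with infinite mean [11] and from $\log\log n$ distances in scale-free graphs [12]. Here it arises on bounded-degree graphs through the policy. Lemma D.1 is a finite version of Furstenberg's argument for subperiodic trees [13, Chapter 3]. Lemma E.1 uses the Chebyshev polynomial method of [15, 16]. Theorem 4.3 builds on the known obstruction to local coordination on expanders; see [17] for a general treatment. For discounted occupancy measures, we must also prevent a controller from using time as a common signal.

## B Notations

Logarithms are natural unless a base is shown, and $\phi^\infty=0$. For a set of agents $X$, let $d(i,X)=\min_{j\in X}d(i,j)$, with $d(i,\emptyset)=\infty$, and let $\mathcal N^r(X)=\{i:d(i,X)\le r\}$. An expression such as $\lambda_i(a_i=1)$ denotes the mass of the indicated local event. The letter $C$ denotes a constant that may change between occurrences.

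## C Supplementary materials for Section 3

### C.1 Proof of Lemma 3.4

In this proof, write $\beta=\beta(B)$ and, when defined, $\alpha=\alpha(B)$. For $x\in(0,1]$, let $R=\lceil\log_B(1/x)\rceil$. Then $B^R\le B/x$ and $\phi^R\le x^\beta$. Splitting the series at $R$ gives
$$h(x)\le vx\sum_{r<R}(B\phi)^r+\phi^R\le\begin{cases}Cx,&B\phi<1,\\ Cx\log(e/x),&B\phi=1,\\ Cx^\beta,&B\phi>1.\end{cases}\tag{2}$$

Suppose first that $B\phi\le1$. By monotonicity of $h$ and induction, $z_t\le\min\{1,\Lambda^t/m\}$. Here $\Lambda$ is a constant if $B\phi<1$, and $\Lambda=C\log(em)$ if $B\phi=1$. We may take $\Lambda\ge2/\gamma$. With $T=\log m/\log\Lambda$,
$$\sum_t\gamma^t\min\{1,\Lambda^t/m\}\le\gamma^T\sum_{t\le T}(\gamma\Lambda)^{t-T}+\sum_{t>T}\gamma^t\le\Big(2+\frac1{1-\gamma}\Big)\gamma^T.\tag{3}$$
This proves the first two cases.

If $B\phi>1$, then $z_{t+1}\le K_1z_t^\beta$ for some $K_1\ge1$. Hence $z_t\le K_1^{1/(1-\beta)}m^{-\beta^t}$. Since $\gamma=\beta^\alpha$, every $L>0$ satisfies
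$$\sum_t\gamma^te^{-L\beta^t}=L^{-\alpha}\sum_t(L\beta^t)^\alpha e^{-L\beta^t}\le CL^{-\alpha}.\tag{4}$$
The last step uses $w^\alpha e^{-w}\le C\min\{w^\alpha,1/w\}$, whose sums along geometric progressions of ratio $\beta$ are uniformly bounded. Taking $L=\log m$ completes the proof. ∎

### C.2 Coupling two trajectories

Couple two trajectories $(s^t,a^t)$ and $(\tilde s^t,\tilde a^t)$ by sampling every pair of local actions and every pair of next local states from a maximal coupling, independently across agents. Let
$$p_t(j)=\mathbb P(s_j^t\ne\tilde s_j^t),\qquad u_t(j)=\mathbb P\big((s_j^t,a_j^t)\ne(\tilde s_j^t,\tilde a_j^t)\big).$$
Changing one agent's coordinates at a time gives
$$p_{t+1}(l)\le\frac12\sum_jM_{lj}u_t(j).\tag{5}$$

Suppose that both trajectories use $\pi$ at time $t$. Let $Z_t=\{l:s_l^t\ne\tilde s_l^t\}$, and put
$$c_1=\max\{1,c/\phi\},\qquad K=c_1\max\{1,\chi\}.$$
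Given the states, the two state-action pairs of agent $j$ differ with probability at most $c_1\phi^{d(j,Z_t)}$. This is trivial if $j\in Z_t$ or $Z_t=\emptyset$. Otherwise it follows from Assumption 3.2 with $r=d(j,Z_t)-1$. Since $\phi^D=(1-\phi)\sum_{r\ge D}\phi^r$,
$$u_t(j)\le c_1(1-\phi)\sum_{r\ge0}\phi^r\,\mathbb P(Z_t\cap\mathcal N_j^r\ne\emptyset).\tag{6}$$

### C.3 Proof of Proposition 3.5

Let $\lambda_i^{(\tau)}$ be the occupancy measure obtained by using $\pi'$ before time $\tau$ and $\pi$ from time $\tau$ on. Then $\lambda_i^{(0)}=\lambda_i^\pi$, and $\lambda_i^{(\tau)}\to\lambda_i^{\pi'}$ as $\tau\to\infty$.

Couple the processes with indices $\tau$ and $\tau+1$. They agree up to and including $s^\tau$, and $u_\tau(j)\le c_1\delta$ for all $j$. If all actions agree at time $\tau$, the processes agree forever. The probability that they ever differ is therefore at most $\min\{1,nc_1\delta\}$. For each allowed value of $m$, this is at most $y:=c_1m\delta$.

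Let $z_t=\max_ju_{\tau+t}(j)/y$. Then $z_t\le1$ and $z_0\le1/m$. By (5) and a union bound,
$$\mathbb P(Z_{\tau+t+1}\cap\mathcal N_j^r\ne\emptyset)\le y\min\{1,\chi V(r)z_t\}.$$
Hence (6) gives $z_{t+1}\le Kh(z_t)$. By Lemma 3.4,
$$\|\lambda_i^{(\tau+1)}-\lambda_i^{(\tau)}\|_1\le2\gamma^\tau y\sum_t\gamma^tz_t\le2C\gamma^\tau y\,\Psi(m).$$
Summing over $\tau$ proves the claim. ∎

### C.4 Proof of Lemma 3.6

We have $M_{ii}=2\eta\le\chi$, and $M_{ij}=0$ for $j\ne i$. If $s$ and $s'$ agree on $\mathcal N_i^r$, then either $D_i(s)=D_i(s')\le r$ or both radii exceed $r$. In either case, $\|\pi^i(\cdot|s)-\pi^i(\cdot|s')\|_1\le2c_0\phi^{r+1}\le c\phi^r$. ∎

## D Proof of Theorem 4.1

### D.1 Upper bounds

If $b\phi<1$, choose $B\in(b,1/\phi)$. If $b\phi>1$, choose any $B>b$, or $B=b$ when $V(r)=\mathcal O(b^r)$. Since $\alpha(B)\to\alpha$ as $B\downarrow b$, Proposition 3.5 with $\delta=\phi^\kappa$ and $m=1/\delta$ gives the upper bounds on $\mathcal E_{\rm occ}$.

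For $\mathcal E_Q$, couple trajectories whose initial state-action pairs agree on $\mathcal N_i^\kappa$. The Q-values differ by at most $\sum_t\gamma^tu_t(i)$.

**Case $B\phi<1$.** Choose $\xi\in(0,\omega]$ with $B\phi e^\xi<1$, and let
$$\Lambda=\max\Big\{2/\gamma,\ c_1\chi\sum_{r\ge0}V(r)\phi^re^{\xi r}\Big\}<\infty.$$
Initially, $u_0(j)\le e^{\xi(d(i,j)-\kappa)}$. By (5), (6), a union bound and the triangle inequality, induction gives $u_t(j)\le\Lambda^te^{\xi(d(i,j)-\kappa)}$. Now apply (3) with $m=e^{\xi\kappa}$.

**Case $B\phi>1$.** In this case only, write $\beta=\beta(B)$. Let $A_0=\max\{1/\omega,1/\log(1/\phi)\}$. Suppose that $u_t(j)\le x$ whenever $d(i,j)\le\varrho$, where $x\in(0,1]$. Put $R=A_0\log(1/x)$, so that $e^{-\omega R}\le x$ and $\phi^R\le x$. Splitting (5) at distance $R$ yields
$$p_{t+1}(l)\le\tfrac12(\chi x+\chi e^{-\omega R})\le\chi x\qquad\text{if }d(i,l)\le\varrho-R.$$
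Splitting (6) at $R$ then yields
$$u_{t+1}(j)\le Kh(x)+c_1\phi^R\le2Kh(x)\le K_1x^\beta\qquad\text{if }d(i,j)\le\varrho-2R,\tag{7}$$
where $K_1\ge1$ comes from (2).

Set $L=(1-\beta)\kappa/(2A_0)$ and $w_t=K_1^{1/(1-\beta)}e^{-L\beta^t}$. We claim that $u_t(j)\le w_t$ whenever $d(i,j)\le\kappa\beta^t$. This holds for $t=0$. If $w_t\ge1$, then $w_{t+1}\ge1$ and the next step is trivial. Otherwise, apply (7) with $x=w_t$, noting that $2R\le(1-\beta)\kappa\beta^t$ and $K_1w_t^\beta=w_{t+1}$. This proves the claim, and (4) gives $\sum_t\gamma^tu_t(i)=\mathcal O(\kappa^{-\alpha(B)})$.

### D.2 A branching subtree in every family

**Lemma D.1.** *Let $b>1$ and let $L\ge1$ be an integer. Some graph in $\mathfrak G$ contains a tree rooted at a vertex $o$, whose descending paths are geodesics, and a random descending path $o=P_0,P_1,\dots,P_L$ such that $\mathbb P(P_\ell=x)\le2b^{-\ell}$ for all $x$ and $\ell\le L$.*

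*Proof.* Choose $b_-\in(1,b)$ with $(b/b_-)^L\le2$. Then choose an integer $R$ with $b^R/(R+1)>V(L)b_-^R$. Since $V(R)\ge b^R$, some graph has a vertex $z$ and a sphere around $z$, of radius $R'\le R$, with at least $b^R/(R+1)$ vertices.

Take a breadth-first search tree rooted at $z$, and write $|x|=d(z,x)$. For $|x|\le R'$, let $w(x)$ count the descendants of $x$ at depth $R'$. Let $o$ maximize $w(x)b_-^{|x|}$. If $|x|\ge R'-L$, then
$$w(x)b_-^{|x|}\le V(L)b_-^R<w(z).$$
Thus $|o|<R'-L$. Choose a uniformly random descendant of $o$ at depth $R'$, and follow the first $L$ edges towards it. For a descendant $x$ at distance $\ell\le L$ from $o$, maximality gives
$$\mathbb P(P_\ell=x)=w(x)/w(o)\le b_-^{-\ell}\le2b^{-\ell}.\qquad∎$$

### D.3 Lower bounds

Assume $b\phi>1$, so that $\phi=b^{-\beta}$ with $\beta<1$. Fix $\sigma\in(1,1/\beta)$. If $V(r)=\mathcal O(b^r)$, take $\sigma=1/\beta$ instead. It suffices to prove that both errors are $\Omega(\kappa^{-\log(1/\gamma)/\log\sigma})$.

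**Step 1 (choice of scales).** For a constant $A\ge1$, define
$$r_k=\Big\lceil A\Big(\sigma^k+k+\frac\beta{1-\beta}\Big)\Big\rceil,\qquad L_k=r_1+\dots+r_k,\qquad L_0=0.$$
Then $L_k\le C_\sigma A\sigma^{k+1}$ with $C_\sigma$ independent of $A$, and
$$r_{k+1}-\beta r_{k+2}\ge A\big[(1-\beta\sigma)\sigma^{k+1}+(1-\beta)(k+1)\big]-1.$$
Let $\zeta=(1-\beta\sigma)/C_\sigma$. For either choice of $\sigma$, there is a constant $v$, independent of $A$, with $V(r)\le vb^{(1+\zeta)r}$. Consequently,
$$\epsilon_k:=\frac4{\eta^2c_0}V(L_k)\,b^{-L_{k+1}}\phi^{-r_{k+2}}\le\frac{4vb}{\eta^2c_0}\,b^{-A(1-\beta)(k+1)}.$$
Fix $A$ so large that $\sum_{k\ge0}\epsilon_k<1/2$. For $\kappa\ge r_1$, let $T$ be the largest index with $r_T\le\kappa$. Then $r_{T+1}\ge\kappa+1$ and $\sigma^T\le\kappa$, so
$$\gamma^T\ge\kappa^{-\log(1/\gamma)/\log\sigma}.\tag{8}$$

**Step 2 (the instances).** Apply Lemma D.1 with $L=L_T+\kappa+1$. For $0\le k\le T$, let $\nu_k$ be the law of $P_{L_k}$, and call its support *level $k$*. Level $k$ has at most $V(L_k)$ agents, each of mass at most $2b^{-L_k}$. For $k<T$, the *children* of a level-$k$ agent are its descendants in level $k+1$. Their masses sum to its own mass.

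For each $x$ in level $T$, choose a descendant $x^*$ at distance $\kappa'$ from $x$. We take $\kappa'=\kappa+1$ for the occupancy bound and $\kappa'=\kappa$ for the Q-function bound. Use the alarm model with the following trigger radii.

- If $x$ is in level $k<T$, then $D_x=r_{k+1}$ when some child of $x$ is in state $1$.
- If $x$ is in level $T$, then $D_x=\kappa'$ when $s_{x^*}\ne s_x$.
- In all other cases, the trigger radius is $\infty$.

Under $\pi$, starting from either constant initial state, no agent ever plays $1$.

*Occupancy experiment.* Let $\hat\pi$ be any induced $\kappa$-hop policy. It agrees with $\pi$ on levels $k<T$, because $r_{k+1}\le\kappa$. For $x$ in level $T$, the frozen value of $s_{x^*}$ differs from at least one of $0$ and $2$. Hence, for one of the two initial states, a set of level-$T$ agents of mass at least $1/2$ perceives a mismatch. Condition on this initial state, run $\hat\pi$, and put $t_0=0$. Each of those agents plays $1$ at time $t_0$ with probability $c_0\phi^{\kappa+1}$.

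*Q-function experiment.* Start from the all-zero state. Let exactly the agents $x^*$ play $1$ at time $0$, and then run $\pi$. This initial pair agrees with the all-zero pair on $\mathcal N_o^\kappa$, since $d(o,x^*)=L_T+\kappa>\kappa$. Put $t_0=1$. Every level-$T$ agent plays $1$ at time $t_0$ with probability $\eta c_0\phi^\kappa$.

**Step 3 (propagation to the root).** In either experiment, call a level-$k$ agent *good* if it plays $1$ at time $t_0+T-k$ with probability at least $\frac12\eta c_0\phi^{r_{k+1}}$. Good agents have mass at least $1/2$ in level $T$. Within a level, these action events are independent, since they are determined by the randomness in disjoint subtrees.

A good child of a level-$k$ agent is in state $1$ at time $t_0+T-k$ with probability at least
$$q_k=\tfrac12\eta^2c_0\phi^{r_{k+2}}.$$
If an agent has at least $1/q_k$ good children, one of them is in state $1$ with probability at least $1-1/e>1/2$. That agent is then good. The good children of level-$k$ agents that are not good therefore have total mass at most
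$$V(L_k)\cdot q_k^{-1}\cdot2b^{-L_{k+1}}=\epsilon_k.$$
Thus $\nu_k(\text{good})\ge\nu_{k+1}(\text{good})-\epsilon_k$. Summing over $k$ gives $\nu_0(\text{good})>0$, so the root $o$ is good.

The root therefore plays $1$ at time $t_0+T$ with probability at least the constant $\frac12\eta c_0\phi^{r_1}$. In the first experiment, this gives $\lambda_o^{\hat\pi}(a_o=1)=\Omega(\gamma^T)$, whereas $\lambda_o^\pi(a_o=1)=0$. In the second, take the reward $\mathsf r(s_o,a_o)=a_o$. The Q-value is $\Omega(\gamma^T)$, whereas it is $0$ at the all-zero pair. Inequality (8) completes the proof. ∎

## E Proof of Theorem 4.2

### E.1 Spreading on Ramanujan graphs

We use the following result of Marcus, Spielman and Srivastava [14], obtained by repeated 2-lifts of $K_{\Delta,\Delta}$. For every $\Delta\ge3$ and $j\ge0$, there is a connected bipartite $\Delta$-regular graph $H$ on $N=2\Delta\cdot2^j$ vertices whose adjacency eigenvalues, apart from the simple eigenvalues $\pm\Delta$, have modulus at most $2\sqrt b$, where $b=\Delta-1$.

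Write $\mathbf A$ for the adjacency matrix of $H$. In this subsection, distances and neighborhoods refer to $H$.

**Lemma E.1.** *For every vertex set $X$ and integer $r\ge0$, $|\mathcal N^r(X)|\ge\frac16\min\{b^r|X|,N\}$.*

*Proof.* Assume that $X\ne\emptyset$. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and set
$$f=\mathsf T_r\Big(\frac{\mathbf A}{2\sqrt b}\Big)\mathbf 1_X,\qquad\tau=\mathsf T_r\Big(\frac\Delta{2\sqrt b}\Big)=\frac{b^{r/2}+b^{-r/2}}2.$$
The vector $f$ is supported on $\mathcal N^r(X)$, and its entries sum to $\tau|X|$. Since $|\mathsf T_r|\le1$ on $[-1,1]$, the spectral decomposition gives $\|f\|_2^2\le|X|+2\tau^2|X|^2/N$. By the Cauchy–Schwarz inequality,
$$|\mathcal N^r(X)|\ge\frac{\tau^2|X|^2}{\|f\|_2^2}\ge\Big(\frac4{b^r|X|}+\frac2N\Big)^{-1}.\qquad∎$$

**Lemma E.2.** *Fix $\theta\in(0,1]$. Let $(X_t)$ be random vertex sets with $X_0\ne\emptyset$. Given the past, suppose that the events $\{i\in X_{t+1}\}$ are independent, and have probability at least $\theta\phi^{d(i,X_t)}$ whenever $d(i,X_t)\le\lceil\log_bN\rceil$. Put $x_t=|X_t|/N$. The following hold for large $N$.*

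***(I)*** *If $b\phi>1$ and $T=\lceil\log\log N/\log(1/\beta)\rceil$, then $\mathbb P(x_T\ge c_*)\ge1/2$, where $c_*>0$ depends only on $\theta,\phi,b$. In particular, $\mathbb E\sum_t\gamma^tx_t=\Omega((\log N)^{-\alpha})$.*

***(II)*** *If $b\phi=1$, then $\mathbb E\sum_t\gamma^tx_t\ge\gamma^{(1+o(1))\log N/\log\log N}$.*

*Proof.* Let $E_t$ be the conditional mean of $|X_{t+1}|$. By Lemma E.1,
$$E_t\ge\frac{\theta(1-\phi)N}6\sum_{r=0}^{\lceil\log_bN\rceil}\phi^r\min\{1,b^rx_t\}.\tag{9}$$
The conditional variance is at most $E_t$. By Chebyshev's inequality, $|X_{t+1}|\ge E_t/2$ except with conditional probability at most $4/E_t$. Put $a_0=\theta\phi(1-\phi)/12$.

(I) If $X_t\ne\emptyset$, the term $r=\lceil\log_b(1/x_t)\rceil$ in (9) gives $E_t\ge2a_0Nx_t^\beta\ge2a_0N^{1-\beta}$. With probability $1-\mathcal O(TN^{\beta-1})$, we therefore have $x_{t+1}\ge a_0x_t^\beta$ for every $t<T$. On this event,
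$$x_T\ge a_0^{1/(1-\beta)}N^{-\beta^T}\ge a_0^{1/(1-\beta)}/e=:c_*.$$
The last assertion follows from $\gamma^{T-1}\ge(\log N)^{-\alpha}$.

(II) The terms $r\le\log_b(1/x_t)$ in (9) give $E_t\ge2a_0|X_t|\log_b(1/x_t)$. Set
$$x_*=\exp\Big(-\frac{\log N}{(\log\log N)^2}\Big),\qquad\Lambda=a_0\log_b(1/x_*),\qquad T=\Big\lceil\frac{\log N}{\log\Lambda}\Big\rceil.$$
While $0<x_t\le x_*$, the set grows by a factor of at least $\Lambda$, except with conditional probability at most $2/(\Lambda|X_t|)$. The total failure probability before $x_t$ first exceeds $x_*$ is at most $\sum_t2\Lambda^{-t-1}\le1/2$. Since $\Lambda^T\ge N$, with probability at least $1/2$ some $t\le T$ has $x_t>x_*$. Thus $\mathbb E\sum_t\gamma^tx_t\ge\gamma^Tx_*/2$. Finally, $\log\Lambda=(1+o(1))\log\log N$ and $\log(1/x_*)=o(T)$. ∎

### E.2 Proof of the theorem

The upper bounds follow from Proposition 3.5 with $B=b$ and $\delta=\phi^\kappa$.

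For the lower bounds, let $m=\min\{n,\phi^{-\kappa}\}$ in part (I) and $m=\phi^{-\kappa}$ in part (II). In both cases, $m\to\infty$ with $\kappa$. Choose $H$ with $m/(2b)<N\le m/b$. Since $\phi^{-\kappa}\le b^\kappa$, we have $\lceil\log_bN\rceil\le\kappa-1$.

Form $\mathcal G$ by subdividing one edge of $H$ and attaching a path of $\kappa+1$ further vertices to the new vertex. The maximum degree is still $\Delta$. There are $N+\kappa+2$ agents, which is at most $n$ in part (I). For vertices of $H$, we have $d\le d_H+1$. Each $i\in H$ has an agent $i^*$ at distance exactly $\kappa+1$ in $\mathcal G$.

Use the alarm model, and let $X(s)$ be the set of agents of $H$ in state $1$. For $i\in H$, define
$$D_i(s)=\begin{cases}\min\{1+d_H(i,X(s)),\ \kappa+1\},&s_{i^*}\ne s_i,\\ 1+d_H(i,X(s)),&s_{i^*}=s_i.\end{cases}$$
Set $D_i=\infty$ for the remaining agents. These are trigger radii. Under $\pi$, no agent ever enters state $1$.

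Let $\hat\pi$ be any induced $\kappa$-hop policy. For one of the two initial states, at least $N/2$ agents perceive a mismatch with their frozen value of $s_{i^*}$. Since $N\phi^\kappa\le1$,
$$\mathbb P\big(X(s^1)\ne\emptyset\big)\ge\tfrac12\big(1-e^{-N\eta c_0\phi^{\kappa+1}/2}\big)=\Omega(N\phi^\kappa).$$
Under $\hat\pi$, an agent of $H$ still sees every agent within $H$-distance $\kappa-1$. Conditionally on $X(s^1)\ne\emptyset$, the sets $X_t=X(s^{t+1})$ therefore satisfy Lemma E.2 with $\theta=\eta c_0\phi$. It follows that
$$\frac1N\sum_{i\in H}\lambda_i^{\hat\pi}(s_i=1)\ge\Omega(N\phi^\kappa)\cdot\begin{cases}(\log N)^{-\alpha},&b\phi>1,\\ \gamma^{(1+o(1))\log N/\log\log N},&b\phi=1.\end{cases}$$
The corresponding average under $\pi$ is zero. Since $N=\Theta(m)$, both lower bounds follow. ∎

## F Proof of Theorem 4.3 and Proposition 4.4

### F.1 Proof of Theorem 4.3

The decaying policy will broadcast a random color. A local controller cannot make the population frequencies of the colors random, and discounting prevents it from imitating this randomness by using different colors at different times.

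**Step 1 (the instance).** Let $T_0=\lceil(\alpha+1)\log\kappa/\log(1/\gamma)\rceil$. Take $\mathcal G=H$ as in Appendix E.1, with $b^{5\kappa T_0}<N\le2b^{5\kappa T_0}$. Then
$$\Gamma:=(\log N)^{-\alpha}=\Theta\big((\kappa\log\kappa)^{-\alpha}\big).$$

Let $J$ and $\ell$ be integers, to be chosen independently of $\kappa$, and put $W=\big(\frac12(I+\mathbf A/\Delta)\big)^\ell$. This matrix is stochastic and positive semidefinite. On vectors orthogonal to the constants, its eigenvalues are at most $\varepsilon_\ell=(\frac12+\sqrt b/\Delta)^\ell$, which tends to $0$ with $\ell$. Hence every set $Y$ satisfies
$$\Big(\frac{|Y|}N\Big)^2\le\frac{\mathbf 1_Y^\top W\mathbf 1_Y}N\le\Big(\frac{|Y|}N\Big)^2+\varepsilon_\ell\frac{|Y|}N.\tag{10}$$

Let $\mathcal A_i=\{0,1,\dots,J\}$, where the nonzero actions are called *colors*. A local state is a pair $(s_i^{\rm col},s_i^{\rm rec})\in\{0,\dots,J\}\times\{0,1\}$. Its two components are updated independently as follows.

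- The next $s_i^{\rm col}$ equals $a_i$ with probability $\eta$, and is $0$ otherwise.
- The next $s_i^{\rm rec}$ equals $1$ with probability $\eta'\sum_jW_{ij}\mathbf 1\{a_i=a_j\ne0\}$, where $\eta'=\min\{1,\chi e^{-\omega\ell}/8\}$.

Then $\sum_je^{\omega d(i,j)}M_{ij}\le2\eta+2\eta'+2\eta'e^{\omega\ell}\le\chi$, so Assumption 3.1 holds. Initially, one fixed agent displays a uniformly random color in $s^{\rm col}$, and all other components are $0$.

Let $D_i$ be the distance from $i$ to the nearest agent displaying a color, with ties broken by a fixed order. Under $\pi$, agent $i$ plays that color with probability $c_0\phi^{D_i}$, and plays $0$ otherwise. The argument in Appendix C.4 verifies Assumption 3.2.

For any controller, let $Y_{t,k}=\{i:a_i^t=k\}$, and define
$$U_k=\frac1N\sum_i\lambda_i(a_i=k)=\sum_t\gamma^t\,\frac{\mathbb E|Y_{t,k}|}N,\qquad1\le k\le J,$$
$$U_0=\frac1{\gamma\eta'N}\sum_i\lambda_i(s_i^{\rm rec}=1)=\sum_t\gamma^t\sum_{k=1}^J\frac{\mathbb E[\mathbf 1_{Y_{t,k}}^\top W\mathbf 1_{Y_{t,k}}]}N.$$

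**Step 2 (the decaying policy).** Under $\pi$, only the initial color ever appears. Let $X_t$ be the set of agents displaying it and $Y_t$ the set of agents playing it. Then $X_{t+1}\subseteq Y_t$. The law of these sets does not depend on the color, on $J$ or on $\ell$.

Lemma E.2 (I) applies with $\theta=\eta c_0$. Together with (10), it gives
$$U_0^\pi\ge\tfrac12\gamma^{T-1}c_*^2\ge c_2\Gamma,\qquad c_2:=c_*^2/2.\tag{11}$$
Since $|\mathcal N^r(X_t)|\le V(r)|X_t|$, we also have $\mathbb E[\,|Y_t|/N\mid X_t]\le h(|X_t|/N)$. Set $z_0=1/N$ and $z_{t+1}=\mathbb E|Y_t|/N$. Concavity and monotonicity of $h$ give $z_{t+1}\le h(z_t)$. By Lemma 3.4 and symmetry among the colors,
$$U_k^\pi\le C_2\Gamma/J,\qquad1\le k\le J.\tag{12}$$
The constants $c_2$ and $C_2$ do not depend on $J$ or $\ell$. We now fix $J$ and $\ell$ so that
$$\frac{4C_2}{(1-\gamma)\sqrt J}+2C_2\varepsilon_\ell\le\frac{c_2}4.\tag{13}$$

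**Step 3 (local controllers).** We claim that, for large $\kappa$, every $\kappa$-local controller satisfies
$$\max_{1\le k\le J}U_k\le\bar U:=2C_2\Gamma/J\quad\Longrightarrow\quad U_0\le c_2\Gamma/2.\tag{14}$$

Let $\mu_{t,k}=\mathbb E|Y_{t,k}|/N$. By (10),
$$U_0\le\sum_{t,k}\gamma^t\mu_{t,k}^2+\sum_{t,k}\gamma^t\operatorname{Var}\Big(\frac{|Y_{t,k}|}N\Big)+\varepsilon_\ell J\bar U.\tag{15}$$

Consider the variance term. The initial states, seeds and transition noises are independent across agents. By induction, $a_i^t$ depends only on these variables within distance $(t+1)(\kappa+\ell)$ of $i$. If $\kappa\ge\ell$ and $t<T_0$, then $a_i^t$ and $a_j^t$ are independent whenever $d(i,j)>4\kappa T_0$. For such $t$,
$$\operatorname{Var}(|Y_{t,k}|/N)\le3b^{4\kappa T_0}/N\le3b^{-\kappa}.$$
For later times, bound the variance by $1$ and use $\gamma^{T_0}\le\kappa^{-\alpha-1}$. The second sum in (15) is thus at most $J(3b^{-\kappa}+\kappa^{-\alpha-1})/(1-\gamma)=o(\Gamma)$.

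For the first sum, set $w=\sqrt J\,\bar U$. At times with $\gamma^t\ge w$, the inequality $\gamma^t\mu_{t,k}\le U_k$ gives $\mu_{t,k}\le\bar U/w$. These times contribute at most $(\bar U/w)J\bar U=w$. At all times, $\sum_k\mu_{t,k}^2\le1$, so the remaining times contribute at most $w/(1-\gamma)$. Therefore,
$$\sum_{t,k}\gamma^t\mu_{t,k}^2\le\frac{2w}{1-\gamma}=\frac{4C_2\Gamma}{(1-\gamma)\sqrt J}.$$
Substituting these estimates into (15) and using (13) proves (14).

**Step 4 (conclusion).** By (11), (12) and (14), every $\kappa$-local controller satisfies either $U_k-U_k^\pi>C_2\Gamma/J$ for some $k\ge1$, or $U_0^\pi-U_0\ge c_2\Gamma/2$. Hence
$$\frac1N\sum_i\|\lambda_i^{\pi'}-\lambda_i^\pi\|_1\ge\min\{C_2/J,\ \gamma\eta'c_2/2\}\,\Gamma,$$
which proves (I).

For (II), take $f_i(\lambda_i)=\lambda_i(s_i^{\rm rec}=1)$ and impose the constraints
$$\lambda_i(a_i=k)\le\lambda_i^\pi(a_i=k)\quad(1\le k\le J),\qquad\lambda_i(s_i^{\rm rec}=1)\le\lambda_i^\pi(s_i^{\rm rec}=1).$$
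The policy $\pi$ is feasible, and the last constraint makes it optimal. Always playing $0$ is a safe $0$-hop policy. By (12), every safe $\kappa$-local controller satisfies the premise of (14). The objective equals $\gamma\eta'U_0$, so its optimality gap is at least $\gamma\eta'c_2\Gamma/2$. ∎

### F.2 Proof of Proposition 4.4

Let $\pi$ be an optimal policy satisfying Assumption 3.2, and let $\hat\pi$ be an induced $\kappa$-hop policy. Define $\pi'$ by letting each agent play a most likely action of $\hat\pi^i(\cdot|s)$, with ties broken by a fixed order. This is a deterministic $\kappa$-hop policy. Its action $a_i$ satisfies
$$\pi^i(a_i|s)\ge1/|\mathcal A_i|-c\phi^\kappa/2>0.$$
Every finite trajectory that is possible under $\pi'$ is therefore possible under $\pi$. The global discounted occupancy measures thus satisfy $\operatorname{supp}\lambda^{\pi'}\subseteq\operatorname{supp}\lambda^\pi$.

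Let $Q^\star$ be the optimal Q-function of the joint MDP. Deterministic policies are factorized, so the optimum of (1) equals the optimum of this MDP. By telescoping the Bellman equation, the optimality gap of any policy $\tilde\pi$ is
$$\sum_{s,a}\lambda^{\tilde\pi}(s,a)\Big[\max_{a'}Q^\star(s,a')-Q^\star(s,a)\Big].$$
Every term is nonnegative. Since $\pi$ is optimal, the bracket vanishes on $\operatorname{supp}\lambda^\pi$. The gap of $\pi'$ is therefore zero. ∎
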